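\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{Invariance pressure for linear discrete-time systems with convex state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} In the control set of a controllable hyperbolic linear system in discrete time, compact sets with nonvoid interior have invariance entropy $h$, the logarithm of the unstable determinant. We show that this formula does not extend to convex state constraints. For almost every system with $m$ inputs and at least $m+8$ states, every finite number $s\geq h$ is the invariance entropy of arbitrarily small symmetric convex bodies, within which every point can be steered to every interior point. For potentials which are minimal at the zero control, the invariance pressure of such a body is the topological pressure of a subshift. In contrast, controlled invariant convex bodies in the plane have entropy $h$ or $\infty$. An example shows that this alternative fails in dimension three.

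\textbf{MSC 2020.} 93B05, 37B40, 94A17, 52A20

\section{Introduction}

Invariance entropy $h_{inv}(K,Q)$ is the exponential growth rate of the number of controls required to keep all initial states from $K$ inside a set $Q$. Invariance pressure $P_{inv}(f,K,Q)$ counts these controls with weights given by a potential $f$ on the control range. We study both quantities for linear systems
\begin{equation}
x_{k+1}=Ax_{k}+Bu_{k},\quad u_{k}\in U,\label{lin}
\end{equation}
where $A\in Gl(d,\mathbb{R})$, $B\in\mathbb{R}^{d\times m}$, and $U$ is a compact convex neighborhood of $0\in\mathbb{R}^{m}$. The value to be expected for the entropy is
\[
h(A):=\log|\det A^{+}|=\sum\nolimits_{\lambda}\max\{0,\log|\lambda|\},
\]
with summation over the eigenvalues of $A$ according to their algebraic multiplicities. For the theory and its interpretation in terms of data rates we refer to Nair, Evans, Mareels, and Moran \cite{NEMM}, Colonius and Kawan \cite{CK}, and Kawan \cite{Kawan}. Invariance pressure is due to Colonius, Santana, and Cossich \cite{CSC}.

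Let $(A,B)$ be controllable and $A$ hyperbolic, and let $D$ be the control set with nonvoid interior. Colonius, Cossich, and Santana \cite[Theorem 32]{CCS} prove
\begin{equation}
P_{inv}(f,K,D)=h(A)+\min_{u\in U}f(u)\label{formula}
\end{equation}
for compact $K\subset D$ with nonvoid interior; see \cite{Bounds} for continuous time. In \cite[Remark 30]{CCS} the entropy formula is written for a general pair $(K,Q)$, although the upper bound used there concerns $Q=D$. For compact $Q$ and $K$ of positive measure, $h(A)$ is the outer invariance entropy, which tolerates small violations of the constraint \cite[Theorem 3.1]{Kawan}. Kawan and Delvenne \cite[Theorem IV.1]{KD} obtain the value $h(A)$ for exact invariance if $Q$ can be steered in one step into a compact subset of its interior. Kawan \cite[Open Question 2.1.15]{Thesis} asked whether the exact and the outer entropy agree whenever the former is finite. Yao \cite{Yao} recently gave a counterexample. His system is nonlinear and not controllable, and his set $Q$ is a graph over the product of an interval and a Cantor set, so it has void interior.

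This leaves the question whether (\ref{formula}) holds when $D$ is replaced by a smaller convex set in which the system is still controllable, at least when the entropy is finite. Our main result, Theorem \ref{main}, gives a negative answer for an open dense set of pairs $(A,B)$ of full measure whenever $d\geq m+8$, and for every $U$. For each $s\in[h(A),\infty)$ it provides arbitrarily small compact convex neighborhoods $Q=-Q$ of the origin with
\[
h_{inv}(Q,Q)=s,
\]
although every point of $Q$ can be steered within $Q$ to every interior point. If $f$ is minimal at $u=0$, then $P_{inv}(f,Q,Q)$ is the topological pressure of a subshift of controls, while $P_{inv}(f,K,Q)=h(A)+\min f$ for all compact $K\subset\mathrm{int}\,Q$ with nonvoid interior. Thus for these systems the finite values of the entropy admit no upper bound in terms of $A$, $B$, and $U$, even if $A$ is stable and there is a single input.

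As in \cite{Yao}, a decaying solution serves as a clock, and the set $Q$ prescribes a symbolic sequence of controls. Here this has to be reconciled with convexity and with the fact that the inputs can move the clock. We use two eigenvalues to bring the states of a reference trajectory into convex position. Near these states we impose constraints which are almost parallel to the input directions and therefore almost determine the next control value. Their tolerances increase very rapidly along the trajectory, and this keeps the entropy finite. In the background is the classical fact that a concave function, here the length of a chord, may be discontinuous on a convex body which is not a polytope, cf. Gale, Klee, and Rockafellar \cite{GKR}.

Section \ref{s2} fixes the notation and lists the known facts that we use. Section \ref{s3} shows that three is the smallest dimension in which a convex body can have finite entropy above $h(A)$. Section \ref{s4} formulates the hypothesis on $(A,B)$ and proves that it is generic for $d\geq m+8$. The reference trajectory is constructed in Section \ref{s5} and the set $Q$ in Section \ref{s6}. Section \ref{s7} derives a lower and an upper bound for the invariance pressure and combines them in the main theorem.

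\section{Invariance pressure and subshifts\label{s2}}

This section contains the definitions, which follow \cite{CCS}, and three standard facts.

The solutions of (\ref{lin}) are denoted by $\varphi(k,x,u)$, where $u\in\mathcal{U}:=U^{\mathbb{N}_{0}}$. A pair $(K,Q)$ with nonvoid compact $K\subset Q$ is admissible if each $x\in K$ can be kept in $Q$ for all times, and a compact set $Q$ is controlled invariant if $(Q,Q)$ is admissible. A set $\mathcal{S}\subset\mathcal{U}$ is $(\tau,K,Q)$-spanning if each $x\in K$ has a control $u\in\mathcal{S}$ with $\varphi(k,x,u)\in Q$ for $k=1,\dots,\tau$. For $f\in C(U,\mathbb{R})$ let $(S_{\tau}f)(u):=\sum_{i=0}^{\tau-1}f(u_{i})$.

\begin{definition}
Let $a_{\tau}(f,K,Q)$ be the infimum of $\sum_{u\in\mathcal{S}}e^{(S_{\tau}f)(u)}$ over all $(\tau,K,Q)$-spanning sets $\mathcal{S}$. The invariance pressure and the invariance entropy are
\[
P_{inv}(f,K,Q):=\limsup_{\tau\to\infty}\frac{1}{\tau}\log a_{\tau}(f,K,Q),\qquad h_{inv}(K,Q):=P_{inv}(0,K,Q).
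\]
\end{definition}

If $(K,Q)$ is admissible, $Q$ is compact, and $K$ has positive Lebesgue measure, then $h_{inv}(K,Q)\geq h(A)$ by the volume estimate in \cite[Theorem 3.1]{Kawan}. Consequently
\begin{equation}
P_{inv}(f,K,Q)\geq h(A)+\min f.\label{volume}
\end{equation}
Bowen's formula for the entropy of a linear map \cite[Theorem 15]{Bowen} will be used in the following form.

\begin{lemma}
\label{bowen}Let $K\subset\mathbb{R}^{d}$ be compact and $r,\varepsilon>0$. There is $C>0$ such that, for every $\tau$, the set $K$ is a union of at most $Ce^{\tau(h(A)+\varepsilon)}$ sets $\Omega$ with $\operatorname{diam}A^{k}\Omega\leq r$ for $k=0,\dots,\tau$.
\end{lemma}

Let $V\subset U$ be finite. For a set $\mathcal{L}$ of words over $V$, let $\Lambda_{\tau}(f,\mathcal{L})$ be the sum of $e^{(S_{\tau}f)(w)}$ over all $w\in\mathcal{L}$ of length $\tau$, and put $\Lambda_{0}:=1$. A subshift is a nonvoid closed shift invariant set $X\subset V^{\mathbb{N}_{0}}$. If $\mathcal{L}(X)$ denotes the set of words occurring in $X$, the topological pressure and entropy are
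\[
P_{top}(f,X)=\lim_{\tau\to\infty}\frac{1}{\tau}\log\Lambda_{\tau}(f,\mathcal{L}(X)),\qquad h_{top}(X)=P_{top}(0,X),
\]
cf. Walters \cite{Walters}.

\begin{lemma}
\label{language}Let $\mathcal{L}$ be an infinite set of words over $V$ which is closed under taking subwords. Then the sequences with all subwords in $\mathcal{L}$ form a subshift $X$, and $\frac{1}{\tau}\log\Lambda_{\tau}(f,\mathcal{L})\to P_{top}(f,X)$.
\end{lemma}

\begin{proof}
By K\"{o}nig's lemma, a word which begins arbitrarily long words of $\mathcal{L}$ occurs in $X$. In particular $X\neq\varnothing$. Moreover, for each $\ell$ there is $\ell'$ such that, in a word of $\mathcal{L}$, every subword of length $\ell$ followed by at least $\ell'$ letters occurs in $X$. With a constant $C_{\ell}$ we obtain for $\tau\geq\ell'$
\[
\Lambda_{\tau}(f,\mathcal{L}(X))\leq\Lambda_{\tau}(f,\mathcal{L})\leq C_{\ell}\,\Lambda_{\ell}(f,\mathcal{L}(X))^{\lfloor(\tau-\ell')/\ell\rfloor}.
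\]
Let first $\tau$ and then $\ell$ tend to infinity.
\end{proof}

\section{Convex bodies in dimensions two and three\label{s3}}

We begin with two cases in which a finite entropy does equal $h(A)$. By a convex body we mean a compact convex set with nonvoid interior.

\begin{proposition}
\label{plane}Let $Q$ be a controlled invariant convex body for (\ref{lin}). If $d\leq2$ or if $Q$ is strictly convex, then $h_{inv}(Q,Q)\in\{h(A),\infty\}$.
\end{proposition}

\begin{proof}
Suppose that the entropy is finite. Then there is a finite set $V\subset U$ such that $V(x):=\{v\in V\mid Ax+Bv\in Q\}$ is nonvoid for all $x\in Q$. Fix $x\in Q$ and let $\bar{v}$ be the arithmetic mean of $V(x)$. Since $Q$ is closed, $V(y)\subset V(x)$ for $y\in Q$ near $x$. We claim that $Ay+B\bar{v}\in Q$ for all $y\in Q$ near $x$.

This is clear if the points $Ax+Bv$, $v\in V(x)$, coincide, or if their mean $z$ lies in $\mathrm{int}\,Q$. Otherwise $z$ is a boundary point which is not extreme. Then $d=2$, and near $z$ the set $Q$ coincides with a half plane $\{p\leq c\}\supset Q$. All points $Ax+Bv$, $v\in V(x)$, lie on the line $\{p=c\}$, hence $p(Bv)=p(B\bar{v})$. Taking $v\in V(y)$ we get $p(Ay+B\bar{v})=p(Ay+Bv)\leq c$, and the claim follows.

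By the Lebesgue number lemma there is $r>0$ such that every subset of $Q$ of diameter at most $r$ is mapped into $Q$ by a single control value. Take a set $\Omega$ from Lemma \ref{bowen} for $K=Q$. Its image at time $k$ under any control is a translate of $A^{k}\Omega$. By induction, one control keeps $\Omega$ in $Q$ up to time $\tau$. Hence $h_{inv}(Q,Q)\leq h(A)$, and (\ref{volume}) gives equality.
\end{proof}

The following example shows that the bound $d\leq2$ is sharp.

\begin{example}
\label{example}\normalfont Consider the stable controllable system
\[
x^{+}=\tfrac{1}{2}x+u^{1},\quad y^{+}=\tfrac{1}{4}y-u^{1},\quad z^{+}=\tfrac{1}{2}z+u^{2},\qquad U=[-1,1]^{2},
\]
for which $h(A)=0$. Fix $N\geq2$ numbers in $[-\frac{1}{8},\frac{1}{8}]$ and a sequence $(t_{k})_{k\geq0}$ of these numbers in which every finite word over them occurs infinitely often. With $\ell_{k}:=4^{k}y-2^{k+1}x+1$ let
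\[
Q:=\{(x,y,z)\mid x\geq0,\ x^{2}\leq y\leq1,\ |z|\leq\tfrac{1}{2},\ |z-t_{k}|\leq9\ell_{k}\text{ for all }k\geq0\}.
\]
This compact convex set contains $[0,\frac{1}{8}]\times[\frac{1}{4},1]\times[-\frac{1}{2},\frac{1}{2}]$. We claim that $h_{inv}(Q,Q)=\log N$.

On $Q$ one has $\ell_{k}\geq(2^{k}x-1)^{2}$, so at each point at most one index $k$ satisfies $\ell_{k}<\frac{1}{9}$. If there is such an index, apply $v_{k}:=(0,t_{k+1}-\frac{1}{2}t_{k})$, which gives $z^{+}-t_{k+1}=\frac{1}{2}(z-t_{k})$. Otherwise apply $u=0$. In both cases $|z^{+}|\leq\frac{1}{2}$, $\ell_{j+1}^{+}=\ell_{j}$ for all $j$, and $\ell_{0}^{+}\geq\frac{1}{4}$. Hence the new state is in $Q$, and it has index $k+1$ in the first case and no index in the second. Thus the zero control and the tails of $(v_{k})$ provide a $(\tau,Q,Q)$-spanning set with at most $1+N^{\tau+1}$ elements.

Conversely, let $\mathcal{S}$ be a finite $(\tau,Q,Q)$-spanning set. The points $P_{k}:=(2^{-k},4^{-k},t_{k})$ lie in $Q$, and a control value keeping $P_{k}$ in $Q$ satisfies $|u^{1}|\leq2^{-k}$. If it is among the first $\tau$ values of a control in $\mathcal{S}$ and $k$ is large, this means $u^{1}=0$. Then $\ell_{k+1}^{+}=0$, so the value is $v_{k}$ and the next state is $P_{k+1}$. Hence every word $(v_{k},\dots,v_{k+\tau-1})$ with large $k$ begins a control in $\mathcal{S}$, and $\#\mathcal{S}\geq N^{\tau}$.
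\end{example}

In this example the input $u^{2}$ does not act on the clock $(x,y)$, which is not a generic situation, and the origin lies on the boundary of $Q$. The construction below has neither restriction.

\section{Controller coordinates for linear systems\label{s4}}

Next we formulate the hypothesis of the main theorem and determine classes of systems which satisfy it.

Let $(A,B)$ be controllable with $\operatorname{rank}B=m$. By the Brunovsk\'{y} form, cf. Sontag \cite[Section 5.2]{Sontag}, there are linear coordinates in which the state $x$ consists of $m$ strings of real numbers, and $Ax+Bu$ is obtained by deleting the first entry of each string and appending a new last entry. The vector of the $m$ new entries is $Fx+Gu$ with an invertible matrix $G$. Any coordinates with this property will be called controller coordinates. We use the maximum norm $\Vert\cdot\Vert$ in these coordinates and on $\mathbb{R}^{4}$, and the induced norms for matrices and functionals.

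Suppose that for some $\nu\in\{1,2,4\}$ we can select $4/\nu$ strings of length at least $2\nu$. For $j=0,\dots,\nu$ define the window $W_{j}:\mathbb{R}^{d}\to\mathbb{R}^{4}$ as follows. From each selected string take the $\nu$ entries which precede its last $j$ entries. List older entries first, and entries of equal age in a fixed order of the strings. Then
\begin{equation}
\Vert W_{j}\Vert\leq1,\qquad W_{j+1}(Ax+Bu)=W_{j}x\quad\text{for }0\leq j<\nu\text{ and all }u.\label{shift}
\end{equation}
For $m=1$ we have $\nu=4$, and $W_{0}x$ consists of the last four coordinates of $x$.

For a real eigenvalue $\lambda$, let $E_{\lambda}$ be the line spanned by a real eigenvector. For a nonreal eigenvalue, let $E_{\lambda}$ be the plane spanned by the real and imaginary parts of an eigenvector.

\begin{definition}
A controllable pair $(A,B)$ with invertible $A$ and $\operatorname{rank}B=m$ satisfies condition (C) if there are controller coordinates with windows $W_{j}$, eigenvalues $\lambda,\mu$ with
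\begin{equation}
|\mu|<|\lambda|<1\quad\text{or}\quad1<|\lambda|<|\mu|,\label{moduli}
\end{equation}
and spaces $E_{\lambda},E_{\mu}$ as above such that

(a) $W_{0}$ is injective on $E_{\lambda}\oplus E_{\mu}$,

(b) no nonzero vector in $W_{0}E_{\lambda}$ has two zeros among its last three entries.
\end{definition}

\begin{proposition}
\label{generic}(i) Let $m=1$ and $d\geq8$. Then (C) holds for every controllable pair such that $A$ is invertible and has eigenvalues satisfying (\ref{moduli}) and $\operatorname{Re}\lambda\neq0$.

(ii) Let $d\geq m+8$. Then the pairs with hyperbolic $A$ which satisfy (C) contain an open dense subset of $\mathbb{R}^{d\times d}\times\mathbb{R}^{d\times m}$ of full Lebesgue measure.
\end{proposition}

\begin{proof}
In controller coordinates, each string of an eigenvector for $\lambda$ is a geometric progression with ratio $\lambda$. Hence its image under $W_{0}$ is
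\begin{equation}
(c,\lambda c,\dots,\lambda^{\nu-1}c)\quad\text{with }c\in\mathbb{C}^{4/\nu}.\label{geometric}
\end{equation}
Property (b) holds if the four entries of this vector are nonzero and, in case $\lambda\notin\mathbb{R}$, the quotient of any two of the last three is nonreal. Property (a) means that the vectors (\ref{geometric}) belonging to the distinct numbers among $\lambda,\bar{\lambda},\mu,\bar{\mu}$ are linearly independent.

(i) Here $c$ is a nonzero scalar, so (a) follows from the Vandermonde determinant. For nonreal $\lambda$ the assumption gives $\lambda^{2}\notin\mathbb{R}$, and (b) follows.

(ii) By the Tarski--Seidenberg theorem the set in question is semialgebraic. A semialgebraic set with void interior has a closure of lower dimension \cite[Chapter 2]{BCR}, so it suffices to prove density. We may therefore start with a pair for which $A$ is invertible and hyperbolic, the eigenvalues are simple, only conjugate eigenvalues have equal modulus, and the first $d$ columns of $[B\ AB\ A^{2}B\ \cdots]$ are independent. Then the lengths of the strings differ by at most one. Since $d\geq m+8$, windows exist with $\nu=4$ for $m=1$, with $\nu=2$ for $m=2,3$, and with $\nu=1$ for $m\geq4$. There are at least three distinct moduli, hence two eigenvalues satisfy (\ref{moduli}).

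Perturb the eigenvalues and a basis of eigenvectors slightly, respecting complex conjugation, in such a way that the strings of each vector remain geometric progressions whose ratio is the associated eigenvalue. The real matrix with these data is close to $A$. It still shifts the strings, because it does so on a basis. Thus, with $B$ unchanged, we still have controller coordinates. In this way we first achieve $\operatorname{Re}\lambda\neq0$ and then vary the vectors $c$ in (\ref{geometric}).

Property (b) holds for an open dense set of these vectors. For (a), regard the at most four vectors $c$ as independent complex variables. If we choose unit vectors, each of them at most $\nu$ times, the vectors (\ref{geometric}) are independent by the Vandermonde determinant. Hence one of their maximal minors is a nonzero polynomial. It does not vanish identically when conjugate eigenvalues are given conjugate vectors $c$, since these choices constitute a real form of the complex parameter space. So (a) also holds on an open dense set.
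\end{proof}

\section{Trajectories in convex position\label{s5}}

In this section the control constraint is ignored. We construct a trajectory with finitely many control values which carries a prescribed amount of information, and whose windows at selected times are vertices of a symmetric convex set.

For a set $\mathcal{N}\subset\mathbb{Z}$, its maximal intervals will be called runs. We write
\[
J:=\{\nu n+j\mid n\in\mathcal{N},\ 0\leq j<\nu\},\qquad T:=\{k\in\mathbb{Z}\mid\operatorname{dist}(k,J)\leq8\},
\]
and, for $\gamma>0$,
\[
Z:=\{y\in\mathbb{R}^{4}\mid\Vert y\Vert\leq1+\gamma,\ \min\{|y_{2}|,|y_{3}|,|y_{4}|\}\leq\tfrac{1}{2}\}.
\]

\begin{proposition}
\label{trajectory}Assume (C) and let $s\in[0,\infty)$. Then there are $\gamma\in(0,\frac{1}{24}]$, an infinite set $\mathcal{N}\subset\mathbb{Z}$ with finite runs, and a solution $x_{k+1}=Ax_{k}+Bv_{k}$, $k\in\mathbb{Z}$, with finitely many different values $v_{k}$, such that the following holds with $w_{n}:=W_{0}x_{\nu n}$.

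(i) For $k\in T$ every entry of $x_{k}$ has distance at most $\gamma/2$ from $\{-1,0,1\}$, and $W_{0}x_{k}\in Z$ if $k\notin\nu\mathcal{N}$. If $n$ is the first element of a run, then $\Vert x_{\nu(n-1)}\Vert\leq\frac{1}{2}$.

(ii) For $n\in\mathcal{N}$ there are linear functionals $p_{n}$ on $\mathbb{R}^{4}$ with $\Vert p_{n}\Vert\leq2$ and numbers $\delta_{n}\in(0,\gamma]$, tending to $0$ for $|n|\to\infty$, such that
\begin{align}
|p_{n}(y)| & \leq p_{n}(w_{n})-2\gamma & & \text{for }y\in Z,\label{gap1}\\
|p_{n}(w_{n'})| & \leq p_{n}(w_{n})-\delta_{n}-\delta_{n'} & & \text{for }n'\in\mathcal{N}\setminus\{n\}.\label{gap2}
\end{align}

(iii) The set $\mathcal{L}$ of all words $\pm(v_{k},\dots,v_{k+\tau-1})$ with $k,\dots,k+\tau-1\in J$ is infinite, and the subshift $X$ associated with it by Lemma \ref{language} has entropy $s$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We place a small parabola in $\mathbb{R}^{4}$, whose points will serve as symbols. Choose a plane $\Pi\supset W_{0}E_{\lambda}$ with $\Pi\cap W_{0}E_{\mu}=\{0\}$ in which no nonzero vector has two zeros among its last three entries. By (C) we can take $\Pi=W_{0}E_{\lambda}$ for nonreal $\lambda$, and the span of $W_{0}E_{\lambda}$ and a generic vector for real $\lambda$. Write $\Pi=\ker\omega\cap\ker\psi$, where $\Vert\omega\Vert=1$ and the first coefficient of $\omega$ is zero. The other three coefficients are nonzero, since $\Pi$ projects onto each of the corresponding coordinate planes. Let $8\gamma$ be the smallest of their absolute values. Then $\gamma\leq\frac{1}{24}$, and for $y\in Z$, with $i\geq2$ chosen such that $|y_{i}|\leq\frac{1}{2}$,
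\begin{equation}
|\omega(y)|\leq(1+\gamma)(1-|\omega_{i}|)+\tfrac{1}{2}|\omega_{i}|\leq1-3\gamma.\label{omega}
\end{equation}
Let $\eta\in\{0\}\times\{-1,1\}^{3}$ be the vector with $\omega(\eta)=1$. Choose $\eta',\eta''$ with $\psi(\eta')=\omega(\eta'')=1$ and $\omega(\eta')=\psi(\eta'')=0$, and put
\[
\eta(\theta):=\eta+\theta\eta'-\tfrac{1}{2}\theta^{2}\eta'',\qquad\omega_{\theta}:=\omega+\theta\psi.
\]
Then
\begin{equation}
\omega_{\theta}(\eta(\theta)-\eta(\theta'))=\tfrac{1}{2}(\theta-\theta')^{2}.\label{parabola}
\end{equation}
Fix $\theta_{0}\in(0,\frac{1}{2}]$ such that $\Vert\eta(\theta)-\eta\Vert\leq\gamma/8$ and $\Vert\omega_{\theta}-\omega\Vert\leq\gamma/8$ for $|\theta|\leq2\theta_{0}$.

\textbf{Step 2.} Next we define the clock. Take nonzero $\xi\in E_{\lambda}$ and $\zeta\in E_{\mu}$, and let
\[
g_{k}:=A^{k}(\xi+\zeta),\qquad q_{n}:=W_{0}g_{\nu n},\qquad\hat{b}_{n}:=|\omega(q_{n})|+|\psi(q_{n})|.
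\]
Let $H$ be the half line $\{n\in\mathbb{Z}\mid|\lambda|^{n}\leq1\}$, and denote the Euclidean norm on $\mathbb{R}^{4}$ by $|\cdot|$. The map $(\omega,\psi)$ vanishes on $W_{0}E_{\lambda}$ and is injective on $W_{0}E_{\mu}$. Together with (a) and (\ref{moduli}) this shows that $|q_{n}|/|\lambda|^{\nu n}$ and $\hat{b}_{n}/|\mu|^{\nu n}$ lie between positive constants for $n\in H$. Hence both $|q_{n}|$ and $\hat{b}_{n}/|q_{n}|$ are comparable to geometric sequences which decay as $|n|\to\infty$ in $H$. So there is $L\in\mathbb{N}$ such that
\begin{equation}
|q_{n'}|\leq\frac{|q_{n}|}{4}\quad\text{and}\quad\frac{\hat{b}_{n'}}{|q_{n'}|}\leq\frac{\theta_{0}}{4}\frac{\hat{b}_{n}}{|q_{n}|}\qquad\text{for }n,n'\in H,\ |n'|\geq|n|+L.\label{sparse}
\end{equation}

\textbf{Step 3.} Now we define the trajectory. Let $\Sigma$ be a subshift over a finite alphabet $\mathcal{A}$ with entropy $\nu s$. One may take a fixed point for $s=0$ and the $\beta$-shift with $\beta=e^{\nu s}$ otherwise \cite[Section 7.3]{Walters}. Fix an injective map $\iota:\mathcal{A}\times\mathbb{Z}/L\mathbb{Z}\to[\theta_{0},2\theta_{0}]$. For each word of $\Sigma$ choose an interval of the same length in $\{n\in H\mid|n|\geq n_{\ast}\}$, such that any two of these intervals have distance greater than $d$. The number $n_{\ast}$ is chosen last and will be large. Let $\mathcal{N}$ be the union of the intervals. Writing each word on its interval defines letters $\alpha_{n}$, $n\in\mathcal{N}$. With $\operatorname{sgn}0:=1$ put
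\[
\sigma_{n}:=-\operatorname{sgn}\omega(q_{n}),\qquad\theta_{n}:=\operatorname{sgn}\omega(q_{n})\cdot\operatorname{sgn}\psi(q_{n})\cdot\iota(\alpha_{n},n\bmod L).
\]
These signs are chosen so that
\begin{equation}
b_{n}:=-\sigma_{n}\omega_{\theta_{n}}(q_{n})=|\omega(q_{n})|+|\theta_{n}||\psi(q_{n})|\in[\theta_{0}\hat{b}_{n},\hat{b}_{n}].\label{bn}
\end{equation}
Let $\bar{w}_{n}:=\sigma_{n}\eta(\theta_{n})$ for $n\in\mathcal{N}$ and $\bar{w}_{n}:=0$ for $n\in\mathbb{Z}\setminus\mathcal{N}$. Since the new entries can be prescribed freely, there is a unique solution $(\bar{x}_{k})_{k\in\mathbb{Z}}$ with $W_{0}\bar{x}_{\nu n}=\bar{w}_{n}$ for all $n$ whose unselected strings vanish. Its states, and hence its control values $v_{k}$, belong to finite sets. We define
\[
x_{k}:=\bar{x}_{k}+g_{k},\qquad p_{n}:=\sigma_{n}\omega_{\theta_{n}}+\frac{2b_{n}}{|q_{n}|^{2}}\langle q_{n},\cdot\rangle,\qquad\delta_{n}:=\frac{b_{n}}{2}.
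\]
Then $(x_{k})$ is a solution for the same control, and $w_{n}=\bar{w}_{n}+q_{n}$. For large $n_{\ast}$, Step 2 gives $\Vert g_{k}\Vert\leq\gamma/8$ on $T$, as well as $0<\delta_{n}\leq\gamma$ and
\begin{equation}
\Vert w_{n}-\sigma_{n}\eta\Vert\leq\gamma/4,\qquad\Vert p_{n}-\sigma_{n}\omega\Vert\leq\gamma/4\qquad\text{for }n\in\mathcal{N}.\label{close}
\end{equation}

The window $W_{0}\bar{x}_{k}$ moves through the concatenation of the vectors $\bar{w}_{n}$, advancing by $4/\nu$ entries in each step. For $k\notin\nu\mathbb{Z}$, one of its last three entries is the first entry of some $\bar{w}_{n}$ and has absolute value at most $\gamma/8$. For $k\in\nu\mathbb{Z}\setminus\nu\mathcal{N}$ the window is zero. Finally, $\bar{x}_{\nu(n-1)}=0$ if $n$ begins a run, since the preceding $d$ indices are not in $\mathcal{N}$. This proves (i).

\textbf{Step 4.} We verify (ii). Let $n,n'\in\mathcal{N}$ and $\sigma:=\sigma_{n}\sigma_{n'}$. By (\ref{omega}) and (\ref{close}), for $y\in Z$,
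\[
|p_{n}(y)|\leq1-3\gamma+\tfrac{\gamma}{4}(1+\gamma),\qquad p_{n}(\sigma w_{n'})\geq1-\tfrac{\gamma}{4}-\tfrac{\gamma}{4}(1+\gamma)>0.
\]
For $n'=n$ this gives (\ref{gap1}). For $n'\neq n$ it reduces (\ref{gap2}) to the inequality
\[
\Delta:=p_{n}(w_{n}-\sigma w_{n'})\geq\tfrac{1}{2}(b_{n}+b_{n'}).
\]
If $\theta_{n}\neq\theta_{n'}$, then by (\ref{parabola}) the number $\Delta$ differs from $\frac{1}{2}(\theta_{n}-\theta_{n'})^{2}$ by an error which tends to zero uniformly for $n_{\ast}\to\infty$. The $\theta_{n}$ lie in a finite set independent of $n_{\ast}$, so the inequality holds for large $n_{\ast}$.

If $\theta_{n}=\theta_{n'}$, then $w_{n}-\sigma w_{n'}=q_{n}-\sigma q_{n'}$, and (\ref{bn}) yields
\[
p_{n}(q_{n})=b_{n},\qquad p_{n}(\sigma q_{n'})\leq-b_{n'}+2b_{n}\frac{|q_{n'}|}{|q_{n}|}.
\]
Here $n\equiv n'\bmod L$, so (\ref{sparse}) applies to $n,n'$ in one of the two orders. The last summand is at most $b_{n}/2$ if $|n'|\geq|n|+L$, and by (\ref{bn}) it is at most $b_{n'}/2$ if $|n|\geq|n'|+L$. In both cases the inequality for $\Delta$ follows.

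\textbf{Step 5.} It remains to count words. A run $\{n,\dots,n+\ell-1\}$ produces a word of length $\nu\ell$ in $\mathcal{L}$. Together with $\bar{x}_{\nu n}$, for which there are only finitely many possibilities, this word determines $\bar{w}_{n},\dots,\bar{w}_{n+\ell-1}$ and hence $\alpha_{n},\dots,\alpha_{n+\ell-1}$. Thus $\mathcal{L}$ is infinite, and $h_{top}(X)\geq s$ by Lemma \ref{language}.

Conversely, up to a bounded number of choices, a word of length $\nu\ell$ in $\mathcal{L}$ is determined by $\ell$ consecutive vectors $\bar{w}_{n},\dots,\bar{w}_{n+\ell-1}$ from one run. These are determined by $n\bmod L$, a word of $\Sigma$ of length $\ell$, and the signs of $\omega(q_{n+i})$ and $\psi(q_{n+i})$, $0\leq i<\ell$. The latter are the signs of $2\ell$ fixed linear functionals at the point $A^{\nu n}\zeta\in E_{\mu}$. As $\dim E_{\mu}\leq2$, there are only $O(\ell)$ such sign patterns. Hence $h_{top}(X)\leq s$.
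\end{proof}

\section{A convex body and its controllability properties\label{s6}}

We now build the state constraint around the trajectory of the previous section.

Assume (C), and fix $s\in[0,\infty)$ and a neighborhood $O$ of $0\in\mathbb{R}^{d}$. Multiplying the controller coordinates by a constant does not affect (C). Since $B$ is injective, we may therefore assume that
\begin{equation}
\{\Vert x\Vert\leq2\}\subset O,\quad\text{and}\quad\Vert x\Vert\leq2,\ \Vert Ax+Bu\Vert\leq2\ \text{ imply }\ u\in U.\label{scale}
\end{equation}
In particular, all control values used below belong to $U$. Apply Proposition \ref{trajectory} in these coordinates and let $M:=\max\{1,\Vert A\Vert\}$. Going backward through each run, choose numbers $\rho_{n}$, $n\in\mathcal{N}$, with
\begin{equation}
0<9M\rho_{n}\leq\min\{\delta_{n},\delta_{n+1}\},\qquad\rho_{n}\leq\rho_{n+1}^{26},\label{rho}
\end{equation}
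where the requirements involving $n+1$ are dropped if $n+1\notin\mathcal{N}$. For $n\in\mathcal{N}$ and $0\leq j\leq\nu$ consider the convex function
\[
\Phi_{n,j}(x):=p_{n}(W_{j}x-w_{n})+\rho_{n}^{j+1}\Vert x-x_{\nu n+j}\Vert.
\]
By (\ref{shift}) it vanishes at $x_{\nu n+j}$. For $\sigma=\pm1$ we refer to the inequality
\[
\Phi_{n,j}(\sigma x)\leq\rho_{n}^{25}
\]
as the constraint $(n,j,\sigma)$. Let $\tilde{Q}$ be the set of all $x$ with $\Vert x\Vert\leq1+\gamma$ which satisfy all these constraints. It is compact, convex, and symmetric.

We call the constraint $(n,j,\sigma)$ slack at $x$ if $p_{n}(\sigma W_{j}x-w_{n})\leq-\delta_{n}$. For $\Vert x\Vert\leq1+\gamma$ a slack constraint is satisfied, because the second summand of $\Phi_{n,j}$ is at most $3\rho_{n}\leq\delta_{n}$. By (\ref{gap1}) the constraint is slack whenever $W_{j}x\in Z$. In particular,
\[
K_{0}:=\{x\mid\Vert x\Vert\leq\tfrac{1}{2}\}\subset\tilde{Q}.
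\]
Throughout, the notation $k=\nu n+j\in J$ means that $n\in\mathcal{N}$ and $0\leq j<\nu$.

\begin{lemma}
\label{slack}Let $k=\nu n+j\in J$ and $\Vert y-x_{k+1}\Vert\leq3M\rho_{n}$. Then $\Vert y\Vert\leq1+\gamma$, and every constraint $(n',j',\sigma)$ is slack at $y$, except those with $\sigma=1$ and $\nu n'+j'=k+1$.
\end{lemma}

\begin{proof}
We have $\Vert y\Vert\leq1+\gamma/2+\gamma/3$. Consider a constraint which is not among the exceptions. The vector $W_{j'}x_{k+1}=W_{0}x_{k+1-j'}$ either lies in $Z$, or it equals $w_{n''}$, where $\nu n''=k+1-j'$ and $n''\in\{n,n+1\}\cap\mathcal{N}$. If $n''=n'$, then $\sigma=-1$, and $p_{n'}(-2w_{n'})\leq-4\gamma$ by (\ref{gap1}) applied to $0\in Z$. In the other cases we use (\ref{gap1}) or (\ref{gap2}) directly. With (\ref{rho}) we always obtain
\[
p_{n'}(\sigma W_{j'}x_{k+1}-w_{n'})\leq-\delta_{n'}-9M\rho_{n}.
\]
Replacing $x_{k+1}$ by $y$ changes the left hand side by at most $6M\rho_{n}$.
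\end{proof}

The next proposition shows that finitely many control values suffice for all of $\tilde{Q}$.

\begin{proposition}
\label{steering}There is a finite set $V_{0}\subset U$ such that every $x\in\tilde{Q}$ is steered within $\tilde{Q}$ into $K_{0}$ by a possibly empty word from $\mathcal{L}$, followed by $d$ values from $V_{0}$.
\end{proposition}

\begin{proof}
For $k=\nu n+j\in J$ and $\sigma=\pm1$, call a point $x$ $(k,\sigma)$-critical if $\Vert\sigma x-x_{k}\Vert<3\rho_{n}$. All entries of such a point are within distance $\gamma$ of $\{-1,0,1\}$. Moreover, the constraint $(n,j,\sigma)$ is not slack at $x$, since $p_{n}(\sigma W_{j}x-w_{n})>-6\rho_{n}>-\delta_{n}$.

\textbf{Step 1.} Let $x\in\tilde{Q}$ be critical. By symmetry we may assume that it is $(k,1)$-critical with $k=\nu n+j$. The point $y:=Ax+Bv_{k}$ satisfies $y-x_{k+1}=A(x-x_{k})$, so Lemma \ref{slack} leaves at most two constraints to be checked. First, (\ref{shift}) and $M\rho_{n}\leq1$ give
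\[
\Phi_{n,j+1}(y)=p_{n}(W_{j}x-w_{n})+\rho_{n}^{j+2}\Vert A(x-x_{k})\Vert\leq\Phi_{n,j}(x)\leq\rho_{n}^{25}.
\]
Second, if $j+1=\nu$ and $n+1\in\mathcal{N}$, then by (\ref{rho})
\[
\Phi_{n+1,0}(y)\leq3\Vert y-x_{k+1}\Vert\leq9M\rho_{n}\leq9M\rho_{n+1}^{26}\leq\rho_{n+1}^{25}.
\]
Thus $y\in\tilde{Q}$. Lemma \ref{slack} also shows that $y$ can only be critical for the pair $(k+1,1)$. In that case we continue with $v_{k+1}$, and so on. The runs are finite, so a word from $\mathcal{L}$ leads to a point of $\tilde{Q}$ which is not critical.

\textbf{Step 2.} For every $x$ with $\Vert x\Vert\leq1+\gamma$ there is a value in $U$ which makes all new entries equal to $\frac{3}{8}$. By compactness there is a finite set $V_{0}\subset U$ such that each of these $x$ has a value $v\in V_{0}$ for which all new entries of $y:=Ax+Bv$ lie in $[\frac{1}{4},\frac{1}{2}]$. Then $\Vert y\Vert\leq1+\gamma$ and $W_{0}y\in Z$, so all constraints $(n,0,\sigma)$ hold at $y$.

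Now suppose that $x\in\tilde{Q}$ is not critical. For all $k=\nu n+j\in J$ and $\sigma=\pm1$,
\[
\rho_{n}\Vert\sigma y-x_{k+1}\Vert\leq3\rho_{n}\leq\Vert\sigma x-x_{k}\Vert,
\]
and with (\ref{shift}) this gives $\Phi_{n,j+1}(\sigma y)\leq\Phi_{n,j}(\sigma x)$. Hence $y\in\tilde{Q}$. The point $y$ has an entry in $[\frac{1}{4},\frac{1}{2}]$, so it is not critical either. After $d$ such steps all entries have been replaced, and the state is in $K_{0}$.
\end{proof}

On the other hand, a trajectory in $\tilde{Q}$ which starts on the reference trajectory has to follow it closely until the end of the run.

\begin{proposition}
\label{forcing}Let $k,\dots,k+\tau-1\in J$, and let $R$ be the run from which these times arise. If $\varphi(i,x_{k},u)\in\tilde{Q}$ for $i=1,\dots,\tau$, then
\[
\Vert\varphi(i,x_{k},u)-x_{k+i}\Vert\leq\max_{n\in R}\rho_{n}\qquad\text{for }i=0,\dots,\tau.
\]
\end{proposition}

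\begin{proof}
Write $y_{k+i}:=\varphi(i,x_{k},u)$ and $\varepsilon_{t}:=\Vert y_{t}-x_{t}\Vert$. Let $t=\nu n+j\in J$ with $k\leq t<k+\tau$. By (\ref{shift}) we have $W_{j+1}y_{t+1}-w_{n}=W_{j}(y_{t}-x_{t})$. Hence the constraint $(n,j+1,1)$ at $y_{t+1}$ implies
\[
\rho_{n}^{j+2}\varepsilon_{t+1}\leq\rho_{n}^{25}+2\varepsilon_{t}.
\]
Since $j\leq3$ and $3\rho_{n}\leq1$, it follows that
\[
\varepsilon_{t}\leq\rho_{n}^{25-6j}\quad\text{implies}\quad\varepsilon_{t+1}\leq\rho_{n}^{25-6(j+1)}\leq\rho_{n}.
\]
If $j+1=\nu$ and $n+1\in\mathcal{N}$, then $\rho_{n}\leq\rho_{n+1}^{25}$, which is the hypothesis needed at time $t+1=\nu(n+1)$. As $\varepsilon_{k}=0$, the assertion follows by induction.
\end{proof}

Finally, let $\mathcal{R}$ be the set of points which can be reached from the origin within $\tilde{Q}$, and define $Q:=\overline{\mathcal{R}}$.

\begin{proposition}
\label{body}The set $Q$ is a symmetric convex body with $K_{0}\subset Q\subset\tilde{Q}$, and it contains $x_{k}$ for all $k\in J$. A trajectory in $\tilde{Q}$ which starts in $Q$ remains in $Q$. Every point of $Q$ can be steered within $Q$ to every point of $\mathrm{int}\,Q$.
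\end{proposition}

\begin{proof}
Any point of $K_{0}$ is steered to any other in $d$ steps within $K_{0}$, by appending to each string zeros followed by the entries of the target. Hence $K_{0}\subset\mathcal{R}$. The set $\mathcal{R}$ is symmetric by (\ref{scale}). It is convex, since two trajectories from the origin can be given equal length by waiting at the origin. Thus $Q$ is a symmetric convex body and $\mathrm{int}\,Q\subset\mathcal{R}$.

Let $\{n_{0},\dots,n_{1}\}$ be a run and $\nu(n_{0}-1)\leq k\leq\nu(n_{1}+1)$. By Proposition \ref{trajectory}(i) and (ii), each constraint $(n,j,\sigma)$ is slack at $x_{k}$, unless $\sigma=1$ and $k=\nu n+j$, in which case $\Phi_{n,j}(x_{k})=0$. So these states lie in $\tilde{Q}$. The first of them is in $K_{0}$, hence all of them are in $\mathcal{R}$.

Let $x\in Q$ and $y=Ax+Bu\in\tilde{Q}$. For $0<t<1$ we have $tx\in\mathrm{int}\,Q\subset\mathcal{R}$, and the value $tu$ leads from $tx$ to $ty\in\tilde{Q}$. Hence $ty\in\mathcal{R}$ and $y\in Q$. By Proposition \ref{steering}, every point of $Q$ can therefore be steered within $Q$ into $K_{0}$, from there to the origin, and then to any point of $\mathcal{R}\supset\mathrm{int}\,Q$.
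\end{proof}

\section{Invariance pressure for convex state constraints\label{s7}}

In this section we compute the invariance pressure of $Q$. The pair $(Q,Q)$ is admissible by Proposition \ref{body}, and by (\ref{scale}) the subshift $X$ from Proposition \ref{trajectory} is a subshift over a finite subset of $U$. We first prove the lower bound.

\begin{proposition}
\label{lower}For every $f\in C(U,\mathbb{R})$ one has $P_{inv}(f,Q,Q)\geq P_{top}(f,X)$.
\end{proposition}

\begin{proof}
Let $\mathcal{S}$ be $(\tau,Q,Q)$-spanning and let $w\in\mathcal{L}(X)$ have length $\tau$. This word begins arbitrarily long words of $\mathcal{L}$. Since the runs are finite, it has the form $\sigma(v_{k},\dots,v_{k+\tau-1})$, with $\sigma=\pm1$ and $k,\dots,k+\tau-1\in J$, for times $k$ from infinitely many runs $R$. For each of them, some $u\in\mathcal{S}$ keeps $\sigma x_{k}\in Q$ in $\tilde{Q}$ up to time $\tau$. By Proposition \ref{forcing}, symmetry, and injectivity of $B$, the first $\tau$ values of $u$ differ from $w$ by at most a constant times $\max_{n\in R}\rho_{n}$. This bound becomes arbitrarily small, because $\rho_{n}\leq\delta_{n}\to0$.

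So $\mathcal{S}$ contains controls which begin arbitrarily close to each of the finitely many words $w$, and sufficiently good approximations of different words are different. Continuity of $f$ yields $\sum_{u\in\mathcal{S}}e^{(S_{\tau}f)(u)}\geq\Lambda_{\tau}(f,\mathcal{L}(X))$, and the assertion follows.
\end{proof}

The upper bounds come from the steering procedure of Section \ref{s6}.

\begin{proposition}
\label{upper}For every $f\in C(U,\mathbb{R})$ and every nonvoid compact $K\subset\mathrm{int}\,Q$,
\[
P_{inv}(f,K,Q)\leq h(A)+f(0),\qquad P_{inv}(f,Q,Q)\leq\max\{h(A)+f(0),P_{top}(f,X)\}.
\]
\end{proposition}

\begin{proof}
Let $\varepsilon>0$, and let $\Omega$ be one of the sets given by Lemma \ref{bowen} for $K_{0}$ and $r=\frac{1}{2}$. Pick $x\in\Omega$ and let $u$ be the control for which all new entries along $\varphi(\cdot,x,u)$ are zero. Then $\varphi(k,x,u)=0$ and $u_{k}=0$ for $k\geq d$. For $y\in\Omega$ and $1\leq k\leq\tau$, the new entries of $\varphi(k,y,u)=\varphi(k,x,u)+A^{k}(y-x)$ have absolute value at most $\frac{1}{2}$. Hence $u$ keeps $\Omega$ in $K_{0}$ up to time $\tau$, and with a constant $C$ independent of $\tau$,
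\begin{equation}
a_{\tau}(f,K_{0},K_{0})\leq Ce^{\tau(h(A)+f(0)+\varepsilon)}.\label{cube}
\end{equation}

If $x\in\mathrm{int}\,Q$, then $x/t\in Q$ for some $t\in(0,1)$. Scaling a trajectory in $Q$ from $x/t$ to the origin, we obtain a trajectory from $x$ to the origin in $tQ\subset\mathrm{int}\,Q$. The same control steers a neighborhood of $x$ within $Q$ into $K_{0}$. Finitely many of these neighborhoods cover $K$, so the first inequality follows from (\ref{cube}).

For initial values in all of $Q$, use the controls from Proposition \ref{steering}, which keep the state in $Q$ by Proposition \ref{body}, and continue with the controls counted in (\ref{cube}). Cutting off at time $\tau$ and sorting by the length $i$ of the initial word from $\mathcal{L}$, we find
\[
a_{\tau}(f,Q,Q)\leq C'\sum_{i=0}^{\tau}\Lambda_{i}(f,\mathcal{L})\,e^{(\tau-i)(h(A)+f(0)+\varepsilon)},
\]
where $C'$ accounts for the at most $d$ values from $V_{0}$. Lemma \ref{language} now gives the second inequality.
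\end{proof}

We arrive at the main result.

\begin{theorem}
\label{main}Consider system (\ref{lin}) and suppose that $(A,B)$ satisfies condition (C). This holds for an open dense set of pairs of full measure if $d\geq m+8$, and for the single-input systems in Proposition \ref{generic}(i). Let $s\in[0,\infty)$ and let $O$ be a neighborhood of $0\in\mathbb{R}^{d}$. Then there are a controlled invariant convex body $Q=-Q\subset O$ and a subshift $X$ over a finite subset of $U$ with $h_{top}(X)=s$ such that the following holds for all $f\in C(U,\mathbb{R})$ with $f(0)=\min f$.

(i) Every point of $Q$ can be steered within $Q$ to every point of $\mathrm{int}\,Q$.

(ii) For every compact $K\subset\mathrm{int}\,Q$ with nonvoid interior,
\[
P_{inv}(f,K,Q)=h(A)+\min f.
\]

(iii) For $K=Q$,
\[
P_{inv}(f,Q,Q)=\max\{h(A)+\min f,\ P_{top}(f,X)\}.
\]
In particular, if $s\geq h(A)$, then $h_{inv}(Q,Q)=s$ and $P_{inv}(f,Q,Q)=P_{top}(f,X)$.
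\end{theorem}

\begin{proof}
The statements on condition (C) are Proposition \ref{generic}. Take $Q$ and $X$ as constructed above. Then $Q\subset O$ by (\ref{scale}), and (i) is part of Proposition \ref{body}. The upper bounds in (ii) and (iii) are Proposition \ref{upper}, and the lower bounds follow from (\ref{volume}) and Proposition \ref{lower}. The last assertion holds because $P_{top}(f,X)\geq s+\min f$.
\end{proof}

\begin{remark}
\normalfont Let $A$ in addition be hyperbolic, and take $O=\mathrm{int}\,D$ and $s>h(A)$. Then $h_{inv}(Q,D)=h(A)$ by (\ref{formula}), whereas $h_{inv}(Q,Q)=s$. By (i), the set $Q$ is a control set of the system restricted to $Q$. Thus, in (\ref{formula}), maximality of $D$ cannot be replaced by convexity together with controllability inside the set. Likewise, the single step in the hypothesis of \cite[Theorem IV.1]{KD} cannot be replaced by finitely many steps within $Q$. The outer invariance entropy of $Q$ is $h(A)$, so the gap between the exact and the outer entropy takes every finite positive value.
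\end{remark}

\begin{remark}
\normalfont We do not claim that the number $8$ is optimal. Some excess of $d$ over $m$ is needed: if $B$ is invertible, then every point of a sufficiently small compact neighborhood $Q$ of the origin can be steered to the origin in one step, and $h_{inv}(Q,Q)=h(A)$ by \cite[Theorem IV.1]{KD} and (\ref{volume}). Proposition \ref{plane} and Example \ref{example} determine the smallest dimension in which some system has a convex body of finite entropy above $h(A)$. The smallest dimension in which almost every system with $m$ inputs has one remains open.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BCR}J. Bochnak, M. Coste, and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

\bibitem{Bowen}R. Bowen, Entropy for group endomorphisms and homogeneous spaces, Trans. Amer. Math. Soc. 153 (1971), 401--414.

\bibitem{Bounds}F. Colonius, J.A.N. Cossich, and A.J. Santana, Bounds for invariance pressure, J. Diff. Equations 268 (2020), 7877--7896.

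\bibitem{CCS}F. Colonius, J.A.N. Cossich, and A.J. Santana, Controllability properties and invariance pressure for linear discrete-time systems, J. Dyn. Diff. Equations, DOI 10.1007/s10884-021-09966-4; arXiv:1909.04382.

\bibitem{CK}F. Colonius and C. Kawan, Invariance entropy for control systems, SIAM J. Control Optim. 48 (2009), 1701--1721.

\bibitem{CSC}F. Colonius, A.J. Santana, and J.A.N. Cossich, Invariance pressure for control systems, J. Dyn. Diff. Equations 31 (2019), 1--23.

\bibitem{GKR}D. Gale, V. Klee, and R.T. Rockafellar, Convex functions on convex polytopes, Proc. Amer. Math. Soc. 19 (1968), 867--873.

\bibitem{Thesis}C. Kawan, Invariance Entropy for Control Systems, doctoral thesis, Universit\"{a}t Augsburg (the question is cited after \cite{Yao}).

\bibitem{Kawan}C. Kawan, Invariance Entropy for Deterministic Control Systems. An Introduction, LNM Vol. 2089, Springer, 2013.

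\bibitem{KD}C. Kawan and J.-C. Delvenne, Network entropy and data rates required for networked control, arXiv:1409.6037 (2014).

\bibitem{NEMM}G. Nair, R.J. Evans, I. Mareels, and W. Moran, Topological feedback entropy and nonlinear stabilization, IEEE Trans. Aut. Control 49 (2004), 1585--1597.

\bibitem{Sontag}E. Sontag, Mathematical Control Theory. Deterministic Finite Dimensional Systems, 2nd ed., Springer, New York, 1998.

\bibitem{Walters}P. Walters, An Introduction to Ergodic Theory, Springer, New York, 1982.

\bibitem{Yao}S. Yao, Invariance entropy in the dust, arXiv:2607.02279 (2026).

\end{thebibliography}
\end{document}
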